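\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathds{1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tr}{\theta^\circ}
\renewcommand{\AA}{\mathrm{AA}}
\newcommand{\GA}{\mathrm{GA}}
\newcommand{\HA}{\mathrm{HA}}
\newcommand{\am}{\mathsf{am}}
\newcommand{\hmean}{\mathsf{hm}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{On the Optimal Fusion of Beliefs: Harmonic Averaging for Learning, Arithmetic Averaging for Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which rule for fusing beliefs is best when agents know their own likelihoods but not the dependence between their data. For two hypotheses, a continuous symmetric rule learns the truth in every problem if, and only if, the fused odds lie between the harmonic and arithmetic means of the received odds, strictly when these differ. A similar criterion holds for homogeneous rules and any number of hypotheses. We deduce that, on every strongly connected network, harmonic averaging has the largest learning rate among such rules. We identify this rate, which exceeds that of geometric averaging outside a degenerate case. For independent agents we find a sharp speed limit, the R\'enyi divergence of order two. When a binary state switches slowly, the optimum moves to the other extreme: arithmetic averaging errs less often than geometric averaging and, under a nondegeneracy condition, is optimal to first order.
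\end{abstract}

\section{\textbf{Introduction}}

In distributed inference, a group of agents observes private data about a hidden state. Each agent summarizes what it knows by a belief, which is a probability vector over the hypotheses. It updates this belief by Bayes' rule and then fuses it with the beliefs of others, either at a fusion center or over a graph. The joint law of the data is usually unknown, so the fusion step cannot be Bayesian and a rule has to be chosen.

The two customary choices are arithmetic averaging (AA) and geometric averaging (GA). Kayaalp, \.Inan, Telatar and Sayed \cite{KITS} compared them under arbitrary dependence between the agents. They expressed the learning rate of AA as the exponent of a random matrix product and showed that GA is at least as fast. Two questions remain. The first is whether GA is the best rule, or only the better of these two. The second, raised at the end of \cite{KITS}, is whether the comparison carries over to filtering, where the state changes with time.

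We answer both, and in neither case is GA optimal. Our starting point is that one requirement, namely that a rule should always learn the truth, confines it between two explicit extremes. One extreme, harmonic averaging (HA), is the fastest learner. The other, AA, is the best tracker.

\subsection{Related Work}

\subsubsection{Social Learning}
Truth learning was established for AA in \cite{JMST,ZS} and for GA, together with its rate, in \cite{LJS,NOU}. The closest works to ours are \cite{MTJ} and \cite{ORC}. Molavi, Tahbaz-Salehi and Jadbabaie \cite{MTJ} introduced the weakly separable rules that we use. They proved that smooth rules which are homogeneous of degree one and have logarithmic curvature in $[-1,1]$ learn from independent signals, and they exhibited failures outside this class. The class contains HA, so the rule itself is not new. Oukaci, Rodr\'iguez Farr\'es and Cerquides \cite{ORC} extended the result to heterogeneous and time-varying rules, using the fact that such a rule $M$ and its dual $1/M(1/x)$ lie below their tangent planes. They also bounded the rates and found that HA has the best lower bound among the power means in the class. These works give sufficient conditions and bounds. We give necessary and sufficient conditions, the exact rate of HA, and a matching converse.

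The minimum-belief strategy of \cite{MRS} also improves on the rate of GA. It keeps a second, private belief vector and is not a fusion rule in our sense. Scala et al.\ \cite{SCMS} pointed out that any rate can be obtained by raising beliefs to a power, so rates cannot be compared without a constraint. Lemma~\ref{lem:cal} shows that the rules considered here obey such a constraint automatically.

\subsubsection{Merging Evidence}
Vovk and Wang \cite{VW} and Wang \cite{Wang} showed that weighted arithmetic averaging is essentially the only admissible way of merging arbitrarily dependent e-values. We borrow from \cite{VW} the device of testing a symmetric rule on a randomly permuted input. In those works a bound on an expectation is imposed as the definition of validity. Here it is derived from truth learning.

\subsubsection{Distributed Filtering}
The choice between AA and GA is much discussed in multi-sensor tracking, mostly through one-step analyses \cite{Li,Kol}. A GA filter for hidden Markov models over graphs is studied in \cite{KBVS}. For a single observer of a chain that switches with probability $\epsilon$, Khasminskii and Zeitouni \cite{KZ} showed that the optimal error probability is of order $\epsilon\log(1/\epsilon)$ and is governed by the delay after each switch. We work in their regime and follow that decomposition.

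\subsection{Novelty and Contributions}
\begin{itemize}
\item Theorems~\ref{thm:nec} and \ref{thm:suf} determine which rules always learn the truth. For symmetric rules the conditions are necessary and sufficient, with no monotonicity or smoothness assumed.
\item Theorem~\ref{thm:fast} shows that HA is the fastest of these rules and AA the slowest, on every network and for every joint law of the data. GA lies strictly between them unless the likelihood ratios of the agents are proportional. This also removes the Dobrushin condition from the strict inequality in \cite[Theorem 4]{KITS}.
\item Theorem~\ref{thm:renyi} treats rules that are only required to work for independent agents. The rate of monotone homogeneous rules is then at most a R\'enyi divergence of order two, whatever the size of the network. HA approaches this limit.
\item Theorem~\ref{thm:track} gives the first-order error probability of AA for a slowly switching binary state and shows that it is optimal. The ranking of AA and GA found in \cite{KITS} is reversed.
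\end{itemize}

\noindent\textbf{Notation:} The all-ones vector is $\one$, and a vector is constant if it is a multiple of $\one$. Products, quotients and inequalities of vectors are entrywise. For a probability vector $w$ with positive entries, $\am_w(x)\triangleq\sum_\ell w_\ell x_\ell$ and $\hmean_w(x)\triangleq1/\am_w(1/x)$.

\section{\textbf{Background and Problem Formulation}}

\subsection{Inference Problem}\label{sec:problem}
We use the model of \cite{KITS}. There are $K$ agents and a set $\Theta$ of $H\ge2$ hypotheses, of which $\tr$ is true. At time $i$, agent $k$ observes $\xi_{k,i}$ with marginal law $L_k(\cdot|\tr)$. The observations are i.i.d.\ over time and arbitrarily dependent across agents. Put
\begin{equation}
r_{k,i}(\theta)\triangleq\frac{L_k(\xi_{k,i}|\theta)}{L_k(\xi_{k,i}|\tr)},\qquad D_k(\theta)\triangleq-\E\log r_{k,i}(\theta),
\end{equation}
so that $D_k(\theta)$ is the KL divergence $D(L_k(\cdot|\tr)\|L_k(\cdot|\theta))$. We drop the index $i$ when only the law matters.

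\begin{assumption}[Finite divergences]\label{as:1}
$D_k(\theta)<\infty$ for all $k$ and $\theta$.
\end{assumption}
\begin{assumption}[Global identifiability]\label{as:2}
For each $\theta\ne\tr$, some agent has $D_k(\theta)>0$.
\end{assumption}

An \emph{instance} is a choice of hypotheses, likelihoods and joint law satisfying these assumptions, together with positive initial beliefs $\mu_{k,0}$. In every instance,
\begin{equation}\label{eq:r}
r_k(\theta)>0,\qquad \E r_k(\theta)\le1,\qquad\E|\log r_k(\theta)|<\infty .
\end{equation}
Conversely, every random array $(r_k(\theta))_{k,\,\theta\ne\tr}$ satisfying \eqref{eq:r} is an array of likelihood ratios. To see this, let agent $k$ observe $(r_k(\theta))_\theta$, tilt its law by $r_k(\theta)$ to define $L_k(\cdot|\theta)$, and put the remaining mass $1-\E r_k(\theta)$ on an extra symbol. Assumption~\ref{as:2} holds unless, for some $\theta\neq\tr$, all $r_k(\theta)$ equal $1$ almost surely.

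\subsection{Agent Topology}
Agent $k$ gives weight $a_{\ell k}>0$ to each neighbor $\ell\in\cN_k$ and zero weight to the other agents. The matrix $A=[a_{\ell k}]$ is left-stochastic and primitive, as is the case for a strongly connected graph with a self-loop. We fix $m$ with $A^m>0$ and denote by $\pi$ the positive probability vector with $A\pi=\pi$. We write $\am_k$ and $\hmean_k$ for the means over $\cN_k$ with weights $a_{\ell k}$. In a \emph{federated} architecture, all agents start from one belief and adopt the same fused belief at every step. This corresponds to $A=\pi\one^\T$.

\subsection{Pooling Functions}
A \emph{fusion rule} with $n$ inputs is a continuous function $M:(0,1)^n\to(0,\infty)$. Agent $k$ uses a rule $M_k$ in the recursion
\begin{align}
\psi_{k,i}(\theta)&\propto L_k(\xi_{k,i}|\theta)\,\mu_{k,i-1}(\theta),\label{eq:adapt}\\
\mu_{k,i}(\theta)&\propto M_k\big((\psi_{\ell,i}(\theta))_{\ell\in\cN_k}\big),\label{eq:fuse}
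\end{align}
where both lines are normalized over $\theta$. AA and GA take $M_k$ to be the weighted arithmetic and geometric means, and HA is
\begin{equation}
\mu_{k,i}(\theta)\propto\Big(\sum_{\ell\in\cN_k}\frac{a_{\ell k}}{\psi_{\ell,i}(\theta)}\Big)^{-1}.\qquad\text{(HA-Diffusion)}
\end{equation}
A rule is \emph{homogeneous} if it extends to $(0,\infty)^n$ with $M(tx)=tM(x)$ for $t>0$. We then normalize $M(\one)=1$. A rule is \emph{symmetric} if it is invariant under permutations of its inputs.

For $H=2$, a rule maps the received odds $z\in(0,\infty)^n$ to the fused odds
\begin{equation}\label{eq:f}
f(z)\triangleq\frac{M(z/(\one+z))}{M(\one/(\one+z))},\qquad\text{and}\quad f(1/z)=1/f(z).
\end{equation}
Every continuous way of fusing positive binary beliefs that ignores the labels of the hypotheses has this form.

To compare rules on a given network, we must say when they trust the agents to the same extent.

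\begin{definition}[Weights]
A rule has weights $w$ if either (i) it is symmetric and $w$ is uniform, or (ii) $f$ is differentiable at every constant vector, with gradient proportional to $w$.
\end{definition}

All weighted power means, including AA, GA and HA, satisfy (ii).

\begin{definition}[Consistency]
The agents learn the truth if $\mu_{k,i}(\tr)\to1$ for all $k$. A rule with $n$ inputs is $H$-consistent if $n$ federated agents who use it learn the truth almost surely in every instance with $H$ hypotheses.
\end{definition}

\section{\textbf{Rules That Learn the Truth}}

\subsection{Necessary Conditions}
A rule that is too bold at even one input can be trapped there by a suitable instance.

\begin{theorem}[Necessary conditions]\label{thm:nec}
Let $M$ be a $2$-consistent rule with $n$ inputs and weights $w$. Then
\begin{equation}\label{eq:sandf}
\hmean_w(z)\le f(z)\le\am_w(z)\qquad\text{for all }z .
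\end{equation}
If $M$ is symmetric, both inequalities are strict at nonconstant $z$. If $M$ is homogeneous, then
\begin{equation}\label{eq:sandM}
\hmean_w(x)\le M(x)\le\am_w(x)\qquad\text{for all }x .
\end{equation}
If $M$ is symmetric, homogeneous and also $(n+1)$-consistent, the second inequality in \eqref{eq:sandM} is strict at nonconstant $x$.
\end{theorem}

\begin{proof}
Call a random vector $Z$ with finitely many values in $(0,\infty)^n$ a \emph{trap} at level $t$ if
\[
f(Z)=t\ \text{ a.s.},\qquad\E Z\le t\one,\qquad\P(Z\ne t\one)>0 .
\]
Given a trap, consider the binary instance with likelihood ratios $r=Z/t$ and initial odds $t$ against the truth. The intermediate odds are a copy of $Z$, and the fused odds are again $t$. The belief never moves. Hence a $2$-consistent rule has no trap. By \eqref{eq:f}, it suffices to prove the upper bound in \eqref{eq:sandf}.

If $f(u\one)>u$ for some $u$, then $Z=u\one$ is a trap. So $f(u\one)\le u$ for all $u$, and \eqref{eq:f} gives $f(u\one)=u$.

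Suppose $M$ is symmetric and $f(z)\ge\am_w(z)$ for a nonconstant $z$. A uniformly random permutation of the entries of $z$ is then a trap at level $f(z)$. This settles the symmetric case.

In the differentiable case, the identity $f(u\one)=u$ shows that the gradient at constant vectors equals $w$. Suppose that $t\triangleq f(z)$ satisfies $c\triangleq t-\am_w(z)>0$. For small $\delta>0$ and $u\in[0,2c]$, set
\[
z_u\triangleq t\one+\delta(t\one-z-u\one).
\]
Then $f(z_0)=t+\delta c+o(\delta)$ and $f(z_{2c})=t-\delta c+o(\delta)$. For small $\delta$, continuity gives a $u$ with $f(z_u)=t$. Let $Z=z$ with probability $\delta/(1+\delta)$ and $Z=z_u$ otherwise. Since $\E Z=(t-\delta u/(1+\delta))\one$ and $z\neq t\one$, this is a trap. Thus \eqref{eq:sandf} holds.

For homogeneous $M$ we have $f(tx)/t\to M(x)$ as $t\to0$, which gives \eqref{eq:sandM}.

Finally, let $M$ be symmetric and homogeneous with $M(x)=\am_w(x)$ at a nonconstant $x$. Scale $x$ so that its entries sum to $1/2$. Take hypotheses $\tr,\theta_1,\dots,\theta_n$ with initial beliefs $\frac12,\frac1{2n},\dots,\frac1{2n}$. Let $r_k(\theta_j)=2n\,x_{j+k+J}$, where indices are taken modulo $n$ and $J$ is uniform. These ratios have mean one and are not constant. The intermediate beliefs are $\psi_k(\tr)=1/2$ and $\psi_k(\theta_j)=x_{j+k+J}$, and fusion returns the initial belief. So $M$ is not $(n+1)$-consistent.
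\end{proof}

\noindent\textbf{Remark:} For a monotone rule, a violation of \eqref{eq:sandf} causes failure from a whole interval of initial beliefs, and with likelihoods of common finite support. If $f$ is nondecreasing and the trap $Z$ is not deterministic, take $r=Z/\E Z\geq Z/t$. If $Z=u\one$, give all agents the same ratio $1\pm h$ with equal probabilities, where $h=1-u/t$. In both cases, odds that start at or above $t$ stay there.

\noindent\textbf{Remark:} The last construction in the proof applies to AA. Let a coin have bias $1/2$ under $\tr$ and bias $3/4$ or $1/4$ under two alternatives, and let two agents see opposite faces of the same toss. With uniform weights and uniform initial beliefs, the AA belief never changes. The truth-learning statement quoted as \cite[Theorem 1]{KITS} therefore needs a further hypothesis when $H\ge3$ and the agents are dependent. We do not use it.

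\subsection{Sufficient Conditions}
Call the rules $M_1,\dots,M_K$ \emph{admissible} if, with the weights $(a_{\ell k})_{\ell\in\cN_k}$, either $H=2$ and every $f_k$ satisfies \eqref{eq:sandf}, or every $M_k$ is homogeneous and satisfies \eqref{eq:sandM}. By Theorem~\ref{thm:nec}, \emph{all $2$-consistent rules with these weights are admissible}, provided they are homogeneous when $H>2$. Different agents may use different rules. Define
\[
V_i\triangleq\sum_k\frac{\pi_k}{\mu_{k,i}(\tr)},\qquad U_i\triangleq\sum_k\frac{\pi_k}{\psi_{k,i}(\tr)} .
\]

\begin{lemma}[Calibration]\label{lem:cal}
For admissible rules,
\begin{equation}\label{eq:star}
\mu_{k,i}(\theta)\ge\hmean_k(\psi_i(\theta))\qquad\text{for all }k,i,\theta .
\end{equation}
The sequence $V_0,U_1,V_1,U_2,\dots$ is a positive supermartingale and hence converges almost surely. Moreover, for $\alpha>0$,
\begin{equation}\label{eq:ville}
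\P\big(\mu_{k,i}(\tr)\le\alpha\text{ for some }i\big)\le\alpha V_0/\pi_k .
\end{equation}
\end{lemma}
\begin{proof}
If $H=2$, let $z$ be the intermediate odds against $\theta$. Then $1/\mu_{k,i}(\theta)=1+f_k(z)\le1+\am_k(z)$, which is \eqref{eq:star}. For homogeneous rules, the normalizing constant in \eqref{eq:fuse} is at most $\sum_\theta\am_k(\psi_i(\theta))=1$, and \eqref{eq:star} follows from $M_k\ge\hmean_k$.

By \eqref{eq:star} and $A\pi=\pi$, we have $V_i\le U_i$. Also,
\[
\frac1{\psi_{k,i}(\tr)}=\frac{\sum_\theta\mu_{k,i-1}(\theta)r_{k,i}(\theta)}{\mu_{k,i-1}(\tr)},
\]
so by \eqref{eq:r} the conditional mean of $U_i$ given the past is at most $V_{i-1}$. The maximal inequality $\P(V_i\ge x\text{ for some }i)\le V_0/x$ gives \eqref{eq:ville}.
\end{proof}

\begin{theorem}[Truth learning]\label{thm:suf}
Let the rules be admissible, and suppose that either
\begin{itemize}
\item[(i)] $H=2$ and $f_k<\am_k$ at all nonconstant inputs, for every $k$; or
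\item[(ii)] every $M_k$ is homogeneous and $M_k<\am_k$ at all nonconstant inputs.
\end{itemize}
Then the agents learn the truth almost surely in every instance.
\end{theorem}
\begin{proof}See Appendix~\ref{app:suf}.\end{proof}

Combining the two theorems gives the following.

\begin{corollary}[Characterization]\label{cor:char}
A symmetric rule is $2$-consistent if, and only if, \eqref{eq:sandf} holds with uniform weights and is strict at nonconstant inputs. A symmetric homogeneous rule is $H$-consistent for every $H$ if, and only if,
\[
\hmean(x)\le M(x)<\am(x)\qquad\text{for all nonconstant }x .
\]
\end{corollary}

Thus the median (for $n\geq3$), the minimum, the maximum and the product all fail on some instance. The power means that always learn are those with exponent in $[-1,1)$.

\section{\textbf{The Optimal Learning Rate}}

Inequality \eqref{eq:ville} gives the learning rate an operational meaning. Suppose an agent discards a hypothesis once its belief falls below $\alpha$. Under all admissible rules and all joint laws, the truth is discarded with probability at most $\alpha V_0/\pi_k$. A false belief that decays at rate $\rho$ is discarded after $(1+o(1))\log(1/\alpha)/\rho$ steps as $\alpha\to0$. Comparing rates therefore means comparing sample sizes under a common error guarantee.

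\subsection{Growth of Random Matrix Products}
Let $s$ be a random vector in $(0,\infty)^K$ with $\E|\log s_k|<\infty$. For i.i.d.\ copies $s_1,s_2,\dots$ of $s$, put
\begin{equation}\label{eq:Y}
Y_n\triangleq A^\T\mathrm{diag}(s_n)\cdots A^\T\mathrm{diag}(s_1).
\end{equation}

\begin{lemma}[Growth exponent]\label{lem:gamma}
There is a finite constant $\Gamma(s)$ such that $\frac1n\log[Y_n\one]_k\to\Gamma(s)$ almost surely and in mean, for every $k$. Moreover, $\Gamma(s)\ge\sum_k\pi_k\E\log s_k$, with strict inequality unless all ratios $s_k/s_\ell$ are deterministic.
\end{lemma}
\begin{proof}See Appendix~\ref{app:gamma}.\end{proof}

The existence of the limit is essentially \cite[Corollary 1]{KITS}. For $\theta\ne\tr$, define
\begin{equation}\label{eq:rates}
\rho^{(\AA)}\triangleq-\Gamma(r(\theta)),\qquad\rho^{(\GA)}\triangleq\sum_k\pi_kD_k(\theta),\qquad\rho^{(\HA)}\triangleq\Gamma(1/r(\theta)).
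\end{equation}
The first two are the known rates of AA \cite{KITS} and GA \cite{LJS,NOU}.

\subsection{Optimality of Harmonic Averaging}

\begin{theorem}[The fastest rule]\label{thm:fast}
Fix a network, an instance, an agent $k$ and $\theta\ne\tr$.
\begin{itemize}
\item[(a)] Under HA the agents learn the truth, and $-\frac1i\log\mu_{k,i}(\theta)\to\rho^{(\HA)}$ almost surely.
\item[(b)] Under any admissible rules, almost surely on the event that the agents learn the truth,
\[
\rho^{(\AA)}\le\liminf_{i\to\infty}-\frac1i\log\mu_{k,i}(\theta)\le\limsup_{i\to\infty}-\frac1i\log\mu_{k,i}(\theta)\le\rho^{(\HA)} .
\]
\item[(c)] $\rho^{(\AA)}<\rho^{(\GA)}<\rho^{(\HA)}$, unless all ratios $r_k(\theta)/r_\ell(\theta)$ are deterministic.
\end{itemize}
\end{theorem}

\begin{proof}
We begin with (b). On the event of truth learning $V_i\to1$, so $U_i\to1$ by Lemma~\ref{lem:cal}, and $\psi_{\ell,i}(\tr)\to1$ for all $\ell$. Hence
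\[
\psi_{\ell,i}(\theta)=r_{\ell,i}(\theta)\,\mu_{\ell,i-1}(\theta)\,\frac{\psi_{\ell,i}(\tr)}{\mu_{\ell,i-1}(\tr)}=(1+o(1))\,r_{\ell,i}(\theta)\,\mu_{\ell,i-1}(\theta).
\]
Substituting in \eqref{eq:star} gives the vector inequality
\begin{equation}\label{eq:lin}
\frac{\one}{\mu_i(\theta)}\le(1+o(1))\,A^\T\mathrm{diag}\big(1/r_i(\theta)\big)\frac{\one}{\mu_{i-1}(\theta)} .
\end{equation}
The factors $1+o(1)$ have product $e^{o(i)}$, so Lemma~\ref{lem:gamma} yields the upper bound.

For the lower bound, we have $\mu_{k,i}(\theta)\le\am_k(\psi_i(\theta)/\psi_i(\tr))$ if $H=2$, and $\mu_{k,i}(\theta)\le\am_k(\psi_i(\theta))/\hmean_k(\psi_i(\tr))$ for homogeneous rules. In both cases $\mu_i(\theta)\le(1+o(1))A^\T\mathrm{diag}(r_i(\theta))\mu_{i-1}(\theta)$, and Lemma~\ref{lem:gamma} applies again.

HA learns the truth by Theorem~\ref{thm:suf}(ii). Its normalizing constant lies between $\hmean_k(\psi_i(\tr))$ and $1$, so it tends to $1$. Therefore \eqref{eq:lin} also holds in the reverse direction, which proves (a). Part (c) is Lemma~\ref{lem:gamma} applied to $r(\theta)$ and to $1/r(\theta)$.
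\end{proof}

When the likelihoods are mutually absolutely continuous, $\E r_k(\theta)=1$. The exception in (c) then means that all agents have the same likelihood ratio.

\subsection{Some Special Cases}
\subsubsection{Fusion Center}
If $A=\pi\one^\T$, then $Y_n\one=\prod_{j\le n}(\pi^\T s_j)\one$, and
\begin{equation}\label{eq:fed}
\rho^{(\HA)}=\E\log\sum_k\frac{\pi_k}{r_k(\theta)} .
\end{equation}
One experiment in \cite{KITS} has ten independent agents with uniform weights. Their data are exponential with parameter $1$, and the alternative has parameter $3$. There $\rho^{(\AA)}\approx0.046$ and $\rho^{(\GA)}=2-\log3\approx0.901$. Since $1/r_k=e^{2\xi_k}/3$, keeping only the largest term in \eqref{eq:fed} gives $\rho^{(\HA)}\ge2\sum_{j=1}^{10}1/j-\log30>2.45$.

\subsubsection{An Expert Agent}
From $[Y_n\one]_k\ge\prod_{j\le n}a_{kk}s_{k,j}$ we obtain
\[
\rho^{(\HA)}\ge\max_k\big(D_k(\theta)+\log a_{kk}\big).
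\]
This mirrors the inept agent phenomenon of \cite{KITS}. Under HA, one informed and self-confident agent guarantees everyone a rate that does not depend on $K$. If that agent is the only informed one and $A$ is doubly stochastic, the rate of GA is $D_k(\theta)/K$.

\subsubsection{Gaussian Data}
Suppose the log-likelihood ratios are jointly Gaussian with a common mean $-D$. Then $1/r(\theta)$ has the law of $e^{2D}r(\theta)$. On every network,
\[
\rho^{(\HA)}-\rho^{(\GA)}=\rho^{(\GA)}-\rho^{(\AA)},
\]
so HA gains exactly what AA loses.

\subsection{A Speed Limit for Independent Agents}
The traps in Theorem~\ref{thm:nec} use dependent data. If rules are only required to work for independent agents, a limit remains. Let
\[
D^{(2)}_k(\theta)\triangleq\log\E[1/r_k(\theta)]
\]
be the R\'enyi divergence of order two of $L_k(\cdot|\tr)$ from $L_k(\cdot|\theta)$.

\begin{theorem}[R\'enyi speed limit]\label{thm:renyi}
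Let $M_1,\dots,M_K$ be any homogeneous nondecreasing rules. Suppose that the resulting network learns the truth almost surely in every binary instance with independent agents. Then, in every instance with independent agents, almost surely on the event of truth learning,
\begin{equation}\label{eq:renyi}
\limsup_{i\to\infty}-\frac1i\log\max_k\mu_{k,i}(\theta)\le\max_kD_k^{(2)}(\theta).
\end{equation}
For i.i.d.\ agents and a fusion center with uniform weights, $\rho^{(\HA)}\to D_1^{(2)}(\theta)$ as $K\to\infty$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:renyi}.\end{proof}

For identical agents testing a Gaussian mean, $D^{(2)}_k=2D_k$. A factor of two over GA is thus the most that such rules can offer on any network, and HA attains it in the limit.

\section{\textbf{Tracking a Switching State}}

Now let $\Theta=\{1,2\}$, and write $\bar\theta$ for the state other than $\theta$. The true state $\theta_i$ is a stationary Markov chain that switches with probability $\epsilon<1/2$ at each step. Given the states, the observations are independent over time. Their joint law at time $i$ depends only on $\theta_i$ and has marginals $L_k(\cdot|\theta_i)$. Assumptions~\ref{as:1} and \ref{as:2} are imposed for both choices of the true state, so all likelihood ratios have mean one. Each agent forms the prediction
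\begin{equation}
\eta_{k,i}(\theta)=(1-\epsilon)\mu_{k,i-1}(\theta)+\epsilon\,\mu_{k,i-1}(\bar\theta)
\end{equation}
and uses it in place of $\mu_{k,i-1}$ in \eqref{eq:adapt}. Fusion is as in \eqref{eq:fuse}.

Let $\overline P_k(\epsilon)$ and $\underline P_k(\epsilon)$ be the upper and lower limits, as $T\to\infty$, of the average error probability $\frac1T\sum_{i\le T}\P(\mu_{k,i}(\theta_i)\le1/2)$. Write $\rho_\theta^{(\cdot)}$ for the rates \eqref{eq:rates} of the static problem in which $\theta$ is true, and set
\[
C_\star\triangleq\frac12\sum_\theta\frac1{\rho_\theta^{(\HA)}},\qquad C_{\GA}\triangleq\frac12\sum_\theta\frac1{\rho_\theta^{(\GA)}} .
\]
By Theorem~\ref{thm:fast}(c), $C_\star<C_{\GA}$ unless, under both states, all agents have the same likelihood ratio.

\begin{theorem}[The best tracker]\label{thm:track}
For every network and every agent $k$, the following hold as $\epsilon\to0$.
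\begin{itemize}
\item[(a)] Under AA, $\overline P_k(\epsilon)\le(C_\star+o(1))\,\epsilon\log(1/\epsilon)$.
\item[(b)] Under GA, $\underline P_k(\epsilon)\ge(C_{\GA}-o(1))\,\epsilon\log(1/\epsilon)$.
\item[(c)] Suppose $\rho^{(\AA)}_\theta>0$ for both $\theta$, as is always the case for independent agents. Then, under any admissible rules, $\underline P_k(\epsilon)\ge(C_\star-o(1))\,\epsilon\log(1/\epsilon)$.
\end{itemize}
Under the condition in (c), the error probability of AA is therefore asymptotic to $C_\star\,\epsilon\log(1/\epsilon)$, and no $2$-consistent rules with the same weights have a smaller constant.
\end{theorem}
\begin{proof}See Appendices~\ref{app:upper} and \ref{app:lower}.\end{proof}

The rate of \emph{harmonic} averaging governs \emph{arithmetic} tracking for the following reason. Between switches, the prediction step holds the false belief near $\epsilon$, so faster rejection brings no first-order benefit. After a switch, this small belief has to grow. Under AA it is multiplied at each step by the same matrix that multiplies the reciprocal of a false belief under HA in \eqref{eq:lin}. For a large federation of i.i.d.\ Gaussian agents, Theorem~\ref{thm:renyi} shows that $C_{\GA}/C_\star$ approaches $2$.

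\section{\textbf{Discussion}}
The requirement of always learning the truth places a fusion rule between harmonic and arithmetic averaging. The first is optimal for rejecting false hypotheses and the second for recovering from a change. Geometric averaging is optimal for neither task, apart from degenerate cases.

These conclusions concern memoryless fusion after an exact local Bayes step. Algorithms that use extra memory, or that temper the likelihoods because the dependence is known, are outside the comparison. For the static problem we make no claim about the error probability at a fixed time, for which GA has optimality properties under independence \cite{SCMS}. For $H>2$, our converse assumes homogeneous rules. Tracking with more than two states is left open. The difficulty is that, after a switch, a third hypothesis may grow faster than the new true state.

\appendix

\subsection{Proof of Theorem \ref{thm:suf}}\label{app:suf}
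For $\theta\ne\tr$, define the vectors of odds $x_i(\theta)\triangleq\mu_i(\theta)/\mu_i(\tr)$ and $z_i(\theta)\triangleq\psi_i(\theta)/\psi_i(\tr)=r_i(\theta)x_{i-1}(\theta)$. Then
\[
V_i=1+\sum_{\theta\ne\tr}\pi^\T x_i(\theta),\qquad U_i=1+\sum_{\theta\ne\tr}\pi^\T z_i(\theta).
\]
By Lemma~\ref{lem:cal}, almost surely all odds are bounded, $U_i-V_{i-1}\to0$ and $U_i-V_i\to0$. We work on this event. We have $U_i-V_i=\sum_k\pi_k\Delta_{k,i}$ with
\[
\Delta_{k,i}\triangleq\am_k\big(1/\psi_i(\tr)\big)-1/\mu_{k,i}(\tr)\ge0,
\]
so $\Delta_{k,i}\to0$.

\emph{Step 1: the dynamics become linear.} We claim that, for each $\theta\ne\tr$,
\begin{itemize}
\item[(P1)] $x_i(\theta)-A^\T z_i(\theta)\to0$;
\item[(P2)] every limit point of $z_i(\theta)$ with positive entries is constant on each $\cN_k$.
\end{itemize}
In case (i), $\Delta_{k,i}=\am_k(z_i)-f_k(z_i)$. This gives (P1), and (P2) follows from continuity and strictness.

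In case (ii), let $N_{k,i}\triangleq\sum_\theta M_k(\psi_i(\theta))$. Since $M_k\ge\hmean_k$, we have $1/\mu_{k,i}(\tr)\le N_{k,i}\am_k(1/\psi_i(\tr))$. Hence
\[
\Delta_{k,i}\ge1-N_{k,i}=\sum_{\theta\in\Theta}(\am_k-M_k)(\psi_i(\theta)).
\]
Each term of the sum is nonnegative, so each tends to zero, and $N_{k,i}\to1$. Thus $\mu_{k,i}(\theta)-\am_k(\psi_i(\theta))\to0$ for all $\theta\in\Theta$. The beliefs in $\tr$ are bounded away from zero, so $\Delta_{k,i}\to0$ now reads
\[
\am_k\big(1/\psi_i(\tr)\big)-1/\am_k(\psi_i(\tr))\to0 .
\]
By strict convexity of $u\mapsto1/u$ and compactness, $\psi_{\ell,i}(\tr)-\mu_{k,i}(\tr)\to0$ for $\ell\in\cN_k$. The vector $y_i\triangleq\psi_i(\theta)/\mu_{k,i}(\tr)$ therefore satisfies $y_i-z_i(\theta)\to0$ on $\cN_k$. Dividing the preceding limits by $\mu_{k,i}(\tr)$ gives $x_{k,i}(\theta)-\am_k(y_i)\to0$ and $(\am_k-M_k)(y_i)\to0$. These imply (P1) and (P2).

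\emph{Step 2: the limit set.} Let $\mathcal X$ be the set of limit points of the arrays $x_i=(x_i(\theta))_{\theta\ne\tr}$. It is nonempty and compact. Let $\mathcal S$ be the support of the array $r$ in the open orthant. L\'evy's extension of the Borel--Cantelli lemma \cite{Wil} states that adapted events occur infinitely often almost surely where the sum of their conditional probabilities diverges. Apply it to the events $\{x_{i-1}\in B,\ r_i\in B'\}$, for all open boxes $B,B'$ with rational corners and $\P(r\in B')>0$. It follows that, almost surely, every pair in $\mathcal X\times\mathcal S$ is a limit point of $(x_{i-1},r_i)$.

Define $(T_rx)(\theta)\triangleq A^\T(r(\theta)x(\theta))$. From (P1), (P2) and $U_i-V_{i-1}\to0$ we obtain, for all $x\in\mathcal X$ and $r\in\mathcal S$:
\begin{itemize}
\item[(Q1)] $T_rx\in\mathcal X$;
\item[(Q2)] if $x(\theta)>0$, then $[(T_rx)(\theta)]_k=r_\ell(\theta)x_\ell(\theta)$ for every $k$ and every $\ell\in\cN_k$;
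\item[(Q3)] $\sum_{\theta\ne\tr}\sum_k\pi_kx_k(\theta)(r_k(\theta)-1)=0$.
\end{itemize}

\emph{Step 3: the limit set is $\{0\}$.} Suppose $x(\theta)\ne0$ for some $x\in\mathcal X$ and some $\theta$. After applying (Q1) $m$ times, we may assume $x(\theta)>0$. Averaging (Q3) over the law of $r$ and using \eqref{eq:r} shows that $\E r_k(\theta)=1$ for all $k$.

Fix $r'\in\mathcal S$. For each agent $\ell$, apply (Q2) along a path of length $m$ from $\ell$ to agent $1$. This gives
\[
[(T_{r'}^{m-1}T_rx)(\theta)]_1=c_\ell\,r_\ell(\theta)\qquad\text{for all }r\in\mathcal S,
\]
where $c_\ell>0$ does not depend on $r$. The left side does not depend on $\ell$. Taking means shows that the $c_\ell$ are equal, so $r(\theta)$ is a constant vector for every $r\in\mathcal S$. Its common entry has mean one and, by Assumption~\ref{as:2}, is not always one. Hence $r(\theta)=u\one$ with $u>1$ for some $r\in\mathcal S$. Each application of this $T_r$ multiplies $\pi^\T x(\theta)$ by $u$. By (Q1), $\mathcal X$ is unbounded, a contradiction. So $x_i\to0$. \hfill$\blacksquare$

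\subsection{Proof of Lemma \ref{lem:gamma}}\label{app:gamma}
We use Kingman's theorem \cite{King} in the following form. If an integrable subadditive process $X_n$ is generated by an i.i.d.\ sequence and $\inf_n\E X_n/n>-\infty$, then $X_n/n$ converges to this infimum almost surely and in mean. It applies to $X_n=\log\max_k[Y_n\one]_k$, which lies between $\sum_{j\le n}\log\min_ks_{k,j}$ and $\sum_{j\le n}\log\max_ks_{k,j}$. Call the limit $\Gamma(s)$.

The product of the $m$ leftmost factors of $Y_n$ is a positive matrix. The ratio of any two entries of $Y_n\one$ is at most the ratio of the largest and smallest entries of this matrix. The logarithm of the latter ratio is integrable and its law does not depend on $n$, so it is $o(n)$ almost surely and in mean. Thus every entry has the limit $\Gamma(s)$.

Let $(\kappa_j)$ be a stationary Markov chain on the agents, independent of the data, with marginal $\pi$ and $\P(\kappa_j=\ell\,|\,\kappa_{j+1}=k)=a_{\ell k}$. Write $\E_\kappa$ for expectation over this chain. Then $\pi^\T Y_N\one=\E_\kappa\prod_{j\le N}s_{\kappa_j,j}$. Let $n=2m$, let $N$ be a multiple of $n$, and condition on $\kappa_1,\kappa_{n+1},\kappa_{2n+1},\dots$. The blocks are conditionally independent. Two applications of Jensen's inequality give
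\[
n\,\Gamma(s)\ge\E\,\E_\kappa\log\E_\kappa\Big[\prod_{j=1}^ns_{\kappa_j,j}\,\Big|\,\kappa_1,\kappa_{n+1}\Big]\ge n\sum_k\pi_k\E\log s_k .
\]
If the second inequality is an equality, then almost surely the product is the same along all possible paths with the same endpoints. Since $A^m>0$, for any $k$ and $\ell$ there are two such paths with $\kappa_{m+1}=k$ and $\kappa_{m+1}=\ell$. So $s_{k,m+1}/s_{\ell,m+1}$ equals a function of the data at other times. It is independent of those data, and hence deterministic. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:renyi}}\label{app:renyi}
The idea is that a network which beats the bound would run away from the truth in a mirrored instance.

Let $\Phi_k(x)\triangleq1/M_k(1/x)$. The map $\Phi=(\Phi_k)_k$ is homogeneous and nondecreasing. Both $M_k$ and $\Phi_k$ lie between the minimum and the maximum of their inputs. Put $s_i=1/r_i(\theta)$, $u_0=\one$ and $u_i=\Phi(s_iu_{i-1})$. The process $\log\min_ku_{k,i}$ is superadditive. By Kingman's theorem, $\frac1i\log\min_ku_{k,i}$ converges almost surely to a finite constant $g$.

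\emph{Step 1: the left side of \eqref{eq:renyi} is at most $g$.} Fix $\delta>0$ and let $R_i\triangleq\sum_\ell\sum_{\theta'\ne\tr}r_{\ell,i}(\theta')$. On the event of truth learning, all odds against $\tr$ are eventually at most $\delta$. From then on,
\[
\sum_{\theta'}\mu_{\ell,i-1}(\theta')r_{\ell,i}(\theta')\le1+\delta R_i,\qquad
\sum_{\theta'}M_k(\psi_i(\theta'))\le1+\delta R_i,
\]
where the second bound uses $\psi_{\ell,i}(\theta')\le\delta r_{\ell,i}(\theta')$ for $\theta'\neq\tr$. These are the normalizing constants of the two steps, so $\one/\mu_i(\theta)\le e^{2\delta R_i}\Phi(s_i/\mu_{i-1}(\theta))$. By induction,
\[
\one/\mu_i(\theta)\le C\exp\Big(2\delta\sum_{j\le i}R_j\Big)u_i
\]
for a finite random $C$. The law of large numbers bounds the left side of \eqref{eq:renyi} by $g+2\delta KH$. Let $\delta\to0$.

\emph{Step 2: $g\le\max_kD^{(2)}_k(\theta)$.} Otherwise, choose $d$ and $\delta>0$ with $\max_k\log\E s_k<d<g-\delta$. The variables $r'_k\triangleq e^{-d}s_k$ are independent and have means below one. By Section~\ref{sec:problem}, they are the likelihood ratios of a binary instance with independent agents. Let $x_i$ be the odds against the truth in that instance. If $z\ge\one/\delta$, then \eqref{eq:f} and monotonicity give
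\[
f_k(z)\ge\frac{1/(1+\delta)}{M_k(1/z)}\ge e^{-\delta}\Phi_k(z).
\]
Let $v_i\triangleq e^{-(d+\delta)i}u_i$. All entries of $v_i$ grow exponentially and $\log r'_{k,i}=o(i)$, so $\inf_{k,i}r'_{k,i}v_{k,i-1}>0$ almost surely. Choose $t$ so that this infimum exceeds $1/(t\delta)$ with positive probability, and start from $x_0=t\one$. On that event, $x_{i-1}\ge tv_{i-1}$ implies $r'_ix_{i-1}\ge\one/\delta$, and hence
\[
x_i\ge e^{-\delta}\Phi(t\,r'_iv_{i-1})=tv_i .
\]
So the odds against the truth diverge with positive probability, contrary to the hypothesis.

\emph{Step 3: sharpness.} By \eqref{eq:fed} and Jensen's inequality, $\rho^{(\HA)}\le\log\E s_1$. The nonnegative variables $\log(\frac1K\sum_ks_k)-\frac1K\sum_k\log s_k$ converge almost surely to $\log\E s_1-\E\log s_1$, which may be infinite. Fatou's lemma gives the matching lower limit. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:track}(a)}\label{app:upper}
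Put $\lambda\triangleq\log(1/\epsilon)$ and $\beta\triangleq1-\epsilon$. Let $\Q$ be the law of the AA filter when the state is frozen at $\theta$. In this subsection $\mu,\eta,\psi$ denote beliefs in $\theta$, $r$ is the likelihood ratio of $\bar\theta$ to $\theta$, and expectations are under $\Q$.

At each time, a switch into $\theta$ has probability $\epsilon/2$, and the ensuing stay lasts at least $n$ steps with probability $\beta^{n-1}$. The time before the first switch does not affect the long-run average. It therefore suffices to show that, uniformly in the initial beliefs,
\begin{equation}\label{eq:goal}
\sum_{n\ge1}\beta^{n-1}\Q(\mu_{k,n}\le1/2)\le(1+o(1))\,\lambda/\rho^{(\HA)}_\theta .
\end{equation}
All constants below are independent of $\epsilon$ and of the initial beliefs.

\emph{Step 1: beliefs spread.} Let $a$ be the smallest positive entry of $A$, and set $\zeta_n\triangleq\frac a2\min_\ell\min(r_{\ell,n},1/r_{\ell,n})$. The $\zeta_n$ are i.i.d.\ with integrable logarithms. Along any link, prediction, Bayes' rule and fusion together pass on at least the fraction $\zeta_n$ of the belief in either state. So, for both $p=\mu$ and $p=\one-\mu$,
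\begin{equation}\label{eq:spread}
\min_\ell p_{\ell,n+m}\ge\zeta_{n+1}\cdots\zeta_{n+m}\max_\ell p_{\ell,n}.
\end{equation}

\emph{Step 2: few errors follow a recovery.} Let $W_n\triangleq-\sum_\ell\pi_\ell\log\mu_{\ell,n}\ge0$. We show that
\begin{equation}\label{eq:few}
\sum_{n\ge1}\beta^{n-1}\Q(\mu_{k,n}\le1/2)\le C(1+W_0).
\end{equation}
The function $h_\ell(p)\triangleq-\E\log(1+p(r_\ell-1))$ on $[0,1]$ is convex and nonnegative and vanishes at $0$, so it is nondecreasing. Choose an agent $q$ with $\Q(r_q\neq1)>0$. Then $h_q(p)>0$ for $p>0$.

By convexity and $A\pi=\pi$, we have $W_n\le-\sum_\ell\pi_\ell\log\psi_{\ell,n}$. Also, $\psi=\eta/(1+(1-\eta)(r-1))$ and $-\log\eta_{\ell,n}\le-\log\mu_{\ell,n-1}+2\epsilon$. Hence
\[
\pi_q\,\E h_q(1-\eta_{q,n})\le\E W_{n-1}-\E W_n+2\epsilon .
\]
Multiplying by $\beta^{n-1}$ and summing by parts gives
\[
\pi_q\sum_{n\ge1}\beta^{n-1}\E h_q(1-\eta_{q,n})\le W_0+2 .
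\]
Choose $c>0$ with $\Q(\zeta_1\cdots\zeta_m\ge4c)\ge1/2$. If $\mu_{k,n}\le1/2$, then \eqref{eq:spread} shows that $1-\eta_{q,n+m+1}\ge c$ with conditional probability at least $1/2$. So
\[
\Q(\mu_{k,n}\le1/2)\le2\,\E h_q(1-\eta_{q,n+m+1})/h_q(c).
\]
Since $\beta\ge1/2$, this proves \eqref{eq:few}.

\emph{Step 3: the time to recover.} Fix $\delta\in(0,1/2)$ small enough that $\rho'\triangleq\rho_\theta^{(\HA)}-\delta+\log(1-\delta)>0$. Let $\tau$ be the first $n\geq1$ with $\max_\ell\psi_{\ell,n}>\delta$. For $1\le n<\tau$, Bayes' rule gives $\psi_n\ge(1-\delta)\eta_n/r_n$. Moreover $\mu_n\le\delta\one$, so $\eta_{n+1}\ge\mu_n$. Since $\eta_1\ge\epsilon\one$, we get
\begin{equation}\label{eq:invade}
\delta\one\ge\mu_n\ge\epsilon(1-\delta)^nY_n\one\qquad(1\le n<\tau),
\end{equation}
where $Y_n$ is given by \eqref{eq:Y} with $s=1/r$.

By Lemma~\ref{lem:gamma}, there is a $b$ with $\E\log\min_\ell[Y_b\one]_\ell\ge b(\rho^{(\HA)}_\theta-\delta)$. Let $X_j$ be $b\log(1-\delta)$ plus the logarithm of the smallest row sum of the product over the $j$th block of $b$ steps. The $X_j$ are i.i.d.\ with mean at least $b\rho'$. Let $J$ be the first $j$ with $X_1+\dots+X_j>\lambda$. The smallest row sum is supermultiplicative, so \eqref{eq:invade} forces $\tau\le bJ$. The renewal theorem for random walks with finite positive drift \cite[Ch.~3]{Gut} states that $\E J/\lambda\to1/\E X_1$. Thus $\E\tau\le(1+o(1))\lambda/\rho'$.

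At time $\tau$ some agent has belief at least $a\delta$. By \eqref{eq:spread}, $\E W_{\tau+m}\le-\log(a\delta)-m\E\log\zeta_1$. Applying \eqref{eq:few} from time $\tau+m$, by the strong Markov property, bounds the left side of \eqref{eq:goal} by $\E\tau+O(1)$. Letting $\epsilon\to0$ and then $\delta\to0$ proves \eqref{eq:goal}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:track}(b) and (c)}\label{app:lower}
Fix $\theta$. Let $v_i\triangleq\mu_i(\theta)/\mu_i(\bar\theta)$, and let $s_i$ be the vector of likelihood ratios of $\theta$ to $\bar\theta$. For (b), let $\Phi(x)=\exp(A^\T\log x)$. For (c), let $\Phi(x)=A^\T x$. Prediction maps odds $v$ to at most $\min(v+2\epsilon,1/\epsilon)$. By the definition of GA in (b), and by \eqref{eq:star} applied to $\bar\theta$ in (c),
\begin{equation}\label{eq:dom}
v_i\le\Phi\big(s_i(v_{i-1}+2\epsilon\one)\big),\qquad\max_\ell v_{\ell,i}\le\max_\ell s_{\ell,i}/\epsilon .
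\end{equation}

\emph{Step 1: a scalar bound.} Let $u_0=\one$ and $u_n=\Phi(s_nu_{n-1})$. Let $g_+$ and $g_-$ be the limits of $\frac1n\E\log\max_\ell u_{\ell,n}$ when the data come from $\theta$ and from $\bar\theta$, respectively. In (b), the law of large numbers and $A^n\to\pi\one^\T$ give $g_+=\rho^{(\GA)}_\theta$ and $g_-=-\rho^{(\GA)}_{\bar\theta}$. In (c), Lemma~\ref{lem:gamma} gives $g_+=\rho^{(\HA)}_\theta$ and $g_-=-\rho^{(\AA)}_{\bar\theta}$. In both cases $g_-<0<g_+$.

For a block of $b$ observations and a constant $B\ge1$, define $x_0=\one$, $x_j=\Phi(s_j(x_{j-1}+\frac2B\one))$ and
\[
G\triangleq\log\max_\ell x_{\ell,b},\qquad G^*\triangleq\max_{0\le j\le b}\log\max_\ell x_{\ell,j}.
\]
Both are bounded in absolute value by the integrable variable $\sum_{j\le b}(\log3+\max_\ell|\log s_{\ell,j}|)$, and $x_b\to u_b$ as $B\to\infty$. Given $\delta\in(0,1/3)$, we can therefore choose $b$ and then $B$, independently of $\epsilon$, such that $\E G<0$ under $\bar\theta$ and $\E G\le b(g_++\delta)$ under $\theta$.

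Let $y_i\triangleq\log\max\{1,\max_\ell v_{\ell,i}/(B\epsilon)\}$. Since $\Phi$ is homogeneous and nondecreasing, \eqref{eq:dom} gives $v_{i+j}\le B\epsilon e^{y_i}x_j$, where $x_j$ is computed from the data after time $i$. Hence
\begin{equation}\label{eq:lindley}
y_{i+b}\le\max(y_i+G,0),\qquad y_{i+j}\le y_i+G^*\quad(0\le j\le b).
\end{equation}

\emph{Step 2: errors after a switch.} Let $\lambda=\log(1/\epsilon)$, $J=\lceil\lambda^2\rceil$ and $n_\theta=\lfloor(1-3\delta)\lambda/(g_++\delta)\rfloor$. Fix a time $i>bJ+n_\theta$. For $1\le n\le n_\theta$, put $t=i-n$. Let $\mathcal E_{\theta,n}$ be the event that the state is $\bar\theta$ at times $t-bJ,\dots,t$ and is $\theta$ at times $t+1,\dots,i$. These events are disjoint, and
\[
\P(\mathcal E_{\theta,n})=\tfrac12\epsilon(1-\epsilon)^{bJ+n-1}=(1-o(1))\,\epsilon/2 .
\]
We condition on $\mathcal E_{\theta,n}$. All estimates below are uniform in $n$ and $i$.

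Iterating \eqref{eq:lindley} over the $J$ blocks before the switch gives
\[
y_t\le\max\Big\{y_{t-bJ}+\sum_{j=1}^JG_j,\ \max_{1\le j'\le J}\sum_{j=j'+1}^JG_j\Big\}.
\]
By \eqref{eq:dom}, $y_{t-bJ}\le2\lambda+\max_\ell|\log s_{\ell,t-bJ}|$, so the first term tends to $-\infty$ in probability. The second is stochastically dominated by the supremum of a fixed random walk with negative drift, which is finite. Thus $y_t\le\delta\lambda$ with probability tending to one.

Let $G'_1,G'_2,\dots$ be the block variables after the switch, extended beyond time $i$ by auxiliary data drawn under $\theta$. By \eqref{eq:lindley},
\[
y_i\le y_t+\max_{0\le j'\le j''\le n_\theta/b}\ \sum_{j=j'+1}^{j''}G'_j+G^*,
\]
where $G^*$ belongs to the last, incomplete block and has a fixed law. By the strong law of large numbers, the maximum is at most $n_\theta(g_++\delta)+o(\lambda)\le(1-3\delta)\lambda+o(\lambda)$. So, with probability tending to one, $y_i\le(1-\delta)\lambda$. In that case $v_{k,i}\le B\epsilon^\delta<1$, and agent $k$ errs.

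Summing over $n$ and $\theta$ gives $\underline P_k(\epsilon)\ge(1-o(1))\frac\epsilon2\sum_\theta n_\theta$. Letting $\delta\to0$ proves both lower bounds.

\emph{Step 3: independent agents have $\rho^{(\AA)}_\theta>0$.} Take $s=r$ in \eqref{eq:Y}, and let $u\ge0$ satisfy $\pi^\T u=1$. The variable
\[
\pi^\T Y_{m+1}u=\sum_\ell\pi_\ell[Y_mu]_\ell\,r_{\ell,m+1}
\]
has mean one. Given $Y_m$, it is a combination, with positive coefficients, of independent variables that are not all constant. So it is not constant, and $\E\log\pi^\T Y_{m+1}u<0$ by Jensen's inequality. This expectation is continuous in $u$ by dominated convergence, and $u$ ranges over a compact set. It is therefore at most $-c$ for some $c>0$. Conditioning block by block gives $\E\log\pi^\T Y_{j(m+1)}\one\le-cj$, so $\Gamma(r)<0$. \hfill$\blacksquare$

\end{document}
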